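# An Exact Threshold for Learning Online Aggregative Games With Time-Varying and Non-Identical Feedback Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies online distributed aggregative games in which agent $i$ receives, in round $t$, the gradient of its cost from round $t-\tau_i(t)$. When these delays vary over time and across agents, there may be no round that every agent hears about. We prove that the Nash equilibrium can be tracked if and only if $\rho^2<p^*$. Here $\rho$ is the contraction factor of a gradient step, and $1/p^*$ is a fractional covering number of the delay schedule. Fixed delays and identical delays always satisfy this condition. For strongly monotone games with delays at most $\tilde\tau$ and more than $\tilde\tau$ agents, all schedules satisfy it exactly when the condition number is below $\sqrt{1+1/\tilde\tau}$. From that value on, every algorithm can be forced into linear regret although the equilibrium never moves. Below the threshold, we give a distributed, differentially private algorithm and determine the minimax ratio of tracking error to squared path length. Uniformly random delays have a second threshold, tending to $\sqrt e$, above which the error is exponential in the number of agents. We find the exponent.

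## I. Introduction

In an aggregative game, the agents affect one another's costs through an aggregate of their actions, which they estimate over a communication graph [2]. In the online version, the costs change in every round and the agents try to follow the Nash equilibrium. For strongly monotone games without delays, the tracking error is controlled by the path length of the equilibrium [3]–[5]. The costs themselves may change abruptly, provided that the equilibrium moves slowly.

Liu et al. [6] studied online aggregative games with a fixed feedback delay common to all agents. Odeyomi, Ogunfunmi and Laba [1] allowed time-varying and non-identical delays, together with differential privacy. In their model, agent $i$ uses in round $t$ the gradient from round $t-\tau_i(t)$. They state a sublinear regret bound with no restriction on the conditioning of the game.

In this model, an agent whose delay drops can skip a round altogether, and different agents can skip different rounds. The gradients that the network collects are then pieces of different games. This raises a question that precedes the design of any algorithm: *for which delay schedules do the pieces determine the equilibrium?*

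The closest work is by Behrendt, Bell and Hale [7]. They observed that blocks of a time-varying quadratic program, sampled at different times, can assemble into a nonconvex problem. Their error bound depends on the discrepancy between the sampled objectives and leaves open whether that error is avoidable. Bernstein and Dall'Anese [8] gave the sufficient condition $\rho\sqrt{N_d+1}<1$ for tracking fixed points with $N_d$ outdated variables. It resembles our worst-case condition, but their agents all evaluate the current map. Lin, Shames and Nešić [9] obtained path-length bounds for online coordinate descent with independently drawn coordinates. Results on lost feedback [10] and on self-play with arbitrary delays [11] concern a fixed game, whose pieces always fit together. Table I summarizes the comparison. We know of no earlier necessary and sufficient condition.

**Table I. Equilibrium tracking with imperfect feedback**

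| Paper | Problem | Feedback | Result |
|---|---|---|---|
| [3]–[5] | time-varying | immediate | path-length bounds |
| [6] | time-varying | fixed, identical delay | upper bound |
| [10], [11] | fixed | lost or delayed | convergence |
| [8] | time-varying | current map, outdated variables | sufficient condition |
| [7] | time-varying | asynchronous sampling | error ball |
| [1] | time-varying | time-varying, non-identical delays | upper bound (see Section VI) |
| This paper | time-varying | time-varying, non-identical delays | exact threshold and minimax constant |

Our contributions are the following.

- We characterize the trackable delay schedules by the condition $\rho^2<p^*$ (Theorem 2). Neither time variation nor heterogeneity of the delays prevents tracking on its own. Together they can, even with two agents and delays in $\{0,1\}$.
- With instantaneous communication, we express the dimension-free minimax constant of every schedule as a semidefinite program. We also give one algorithm that attains the worst-case constant without knowing the schedule (Theorems 3 and 4).
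- For the uniformly random delays simulated in [1], we show that the minimax error is constant, logarithmic or exponential in the number of agents. We locate both transitions and find the exponent (Theorem 5).

Sections II and III set up the problem. Section IV presents the algorithms and Section V the results. Section VI works out an example, and Section VII concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Notations

Norms are Euclidean or spectral, $\Pi_X$ is the projection onto $X$, and $\mathrm{Id}$ is the identity. The set of probability vectors on a finite set $I$ is $\Delta(I)$. The vector $z_S$ agrees with $z$ on $S$ and is zero elsewhere. A *window* is a finite set of consecutive rounds.

Let $\mathrm{KL}(a\|q)=a\ln\frac aq+(1-a)\ln\frac{1-a}{1-q}$. For $X\sim\mathrm{Bin}(n,q)$, $\delta>0$ and $a\ge q$, we use the standard bounds
$$\mathbb P[X\le n(q-\delta)]\le e^{-2n\delta^2},\qquad \mathbb P[X\ge na]\le e^{-n\mathrm{KL}(a\|q)},\qquad \mathbb P[X=j]\ge \frac{e^{-n\mathrm{KL}(j/n\|q)}}{n+1}.\tag{1}$$

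### B. Graph Theory

The agents form the set $\mathcal V=\{1,\dots,V\}$, with $V\ge2$. In round $t$ they send messages along a directed graph $\mathcal G(t)$, which may be unbalanced. A message is *flooded* if every agent holding it forwards it in every round, labeled with its origin.

## III. Problem Formulation

Agent $i$ plays $x_i(t)\in\Omega_i\subset\mathbb R^m$ and pays $F_{i,t}(x_i(t),\Psi(x(t)))$, where $\Psi(x)=\frac1V\sum_j\psi_j(x_j)$ may be vector valued. For an estimate $v$ of the aggregate, its gradient is
$$g_{i,t}(x_i,v)=\nabla_1F_{i,t}(x_i,v)+\tfrac1V\nabla\psi_i(x_i)\nabla_2F_{i,t}(x_i,v).$$
The pseudogradient on $\Omega=\prod_i\Omega_i$ is $G_t(x)=(g_{i,t}(x_i,\Psi(x)))_{i\in\mathcal V}$. The *identity aggregate* $\Psi(x)=x$ arises when $\psi_i$ places $Vx_i$ in block $i$.

**Definition 1:** A profile $x^*(t)$ is a Nash equilibrium of round $t$ if each $x_i^*(t)$ minimizes $f_{i,t}(x_i):=F_{i,t}(x_i,\Psi(x_i,x^*_{-i}(t)))$ over $\Omega_i$.

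### A. Necessary Assumptions

**Assumption 1:** For some $B$ and every integer $a\ge0$, the union of $\mathcal G(aB+1),\dots,\mathcal G(aB+B)$ is strongly connected.

**Assumption 2:** Each $\Omega_i$ is convex and compact, contains $0$, and has diameter at most $R$. The functions $F_{i,t}$ and $\psi_i$ are continuously differentiable.

**Assumption 3:** For known $\gamma>0$ and $\rho\in(0,1)$, every map $\mathrm{Id}-\gamma G_t$ is $\rho$-Lipschitz on $\Omega$.

Call this class of games $\mathcal C$. It has two standard subclasses, each with condition number $\kappa=L/\mu>1$.

- In $\mathcal M$, the map $G_t$ is $\mu$-strongly monotone and $L$-Lipschitz. Here $\gamma=\mu/L^2$ and $\rho^2=1-\kappa^{-2}$.
- In $\mathcal P$, the map $G_t$ is the gradient of a $\mu$-strongly convex, $L$-smooth function on $\mathbb R^{Vm}$. Here $\gamma=2/(L+\mu)$ and $\rho=(\kappa-1)/(\kappa+1)$.

With $x^*(0):=0$, define the tracking error and the squared path length by
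$$\mathrm{Err}(T)=\sum_{t=1}^T\|x(t)-x^*(t)\|^2,\qquad Q(T)=\sum_{t=1}^T\|x^*(t)-x^*(t-1)\|^2.$$

**Remark 1:** Assumption 3 makes $G_t$ strongly monotone with constant $(1-\rho)/\gamma$ and Lipschitz with constant $(1+\rho)/\gamma$. Hence $x^*(t)$ is the unique fixed point of $\Pi_\Omega(\mathrm{Id}-\gamma G_t)$. The dynamic regret of [1] is $\mathrm{Reg}(T)=\sum_{t,i}[f_{i,t}(x_i(t))-f_{i,t}(x_i^*(t))]$. Strong convexity and smoothness of $f_{i,t}$ give
$$\frac{1-\rho}{2\gamma}\mathrm{Err}(T)\le\mathrm{Reg}(T)\le\frac{1+\rho}{2\gamma}\mathrm{Err}(T)+\max_{t\le T}\|G_t(x^*(t))\|\sqrt{T\,\mathrm{Err}(T)}.$$
The last term is zero in [1] and in all our lower bounds. We therefore state our results for $\mathrm{Err}$.

### B. Differential Privacy

**Definition 2:** An algorithm is $\epsilon$-differentially private if, for fixed graphs and delays, changing one function $F_{i,s}$ changes the probability of any event about the messages and actions by a factor of at most $e^\epsilon$.

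### C. Time-Varying and Non-Identical Delays

In round $t$, agent $i$ chooses $x_i(t)$ and then an estimate $v_i(t)$. At the end of the round it receives $s=t-\tau_i(t)$ and $g_{i,s}(x_i(s),v_i(s))$, provided that $s\ge1$. The array $(\tau_i(t))$ is the *schedule*. The games are fixed in advance and may depend on the schedule.

**Assumption 4:** All communication and feedback delays lie in $\{0,\dots,\tilde\tau\}$, where $\tilde\tau\ge1$. We write $k=\tilde\tau+1$.

Until a flooded message has reached everyone, it gains a recipient at least once every $2B+\tilde\tau$ rounds. Flooding therefore finishes within a known time $D\le(V-1)(2B+\tilde\tau)$. We write $D=0$ for instantaneous communication.

Put $y_i(s)=\Pi_{\Omega_i}[x_i(s)-\gamma g_{i,s}(x_i(s),v_i(s))]$. If all estimates in round $s$ are exact, then
$$\|y(s)-x^*(s)\|\le\rho\|x(s)-x^*(s)\|.\tag{2}$$

**Definition 3:** The *audience* of round $s$ is $S_s=\{i:t-\tau_i(t)=s\text{ for some }t\}$. The *coverage* of a window $I$ is
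$$p(I)=\max_{\nu\in\Delta(I)}\ \min_{i\in\mathcal V}\sum_{s\in I:\,i\in S_s}\nu_s=\min_{w\in\Delta(\mathcal V)}\ \max_{s\in I}\sum_{i\in S_s}w_i.\tag{3}$$
The coverage of the schedule is $p^*=\sup_H\min_{|I|=H}p(I)$.

The two expressions in (3) agree by the minimax theorem, and $1/p(I)$ is the fractional covering number of the agents by the audiences. The minimum over windows exists because $p(I)$ takes finitely many values.

The *round-robin schedule* of period $k$ is $\tau_i(t)=(t-i)\bmod k$. Its audiences are $S_s=\{i:i\equiv s\pmod k\}$.

**Definition 4:** A schedule is *trackable* for a class if, for all action sets and aggregates, some algorithm and some constant $C$ satisfy $\mathbb E\,\mathrm{Err}(T)\le C\,Q(T)$ for every $T$ and every sequence of games in the class.

An algorithm is *informed* if it may be centralized and randomized, knows the schedule, and receives the whole function $F_{i,s}$ whenever $i\in S_s$.

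## IV. Algorithm Design

Algorithm 1 holds the actions fixed over a window and combines the pieces of feedback using an optimal fractional cover. It learns the audiences as it runs.

**Algorithm 1: Fractional-cover gradient play for agent $i$**

1. **Initialization:** Choose a window length $H$, a level $p>\rho^2$, a step $\eta\in(0,1]$ and a noise scale $\sigma\ge0$. Set $x_i^1=0$ and $N=2D+H+\tilde\tau$.
2. In epoch $h=1,2,\dots$, play $x_i^h$ for $N$ rounds while performing Steps 3–6.
3. Flood $\psi_i(x_i^h)$ for $D$ rounds.
4. In the next $H$ rounds, which form the window $I$, use $v_i=\Psi(x^h)$. Then wait $\tilde\tau$ rounds.
5. Flood the set $\{s\in I:i\in S_s\}$ for $D$ rounds.
6. If $p(I)<p$, set $x_i^{h+1}=x_i^h$. Otherwise compute a maximizer $\nu$ in (3), breaking ties by a common rule, and set
$$\hat x_i=\frac{\sum_{s\in I:\,i\in S_s}\nu_s\,y_i(s)}{\sum_{s\in I:\,i\in S_s}\nu_s},\qquad x_i^{h+1}=\Pi_{\Omega_i}\big[(1-\eta)x_i^h+\eta(\hat x_i+\xi_i)\big].$$
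Here $\xi_i$ has fresh independent Laplace entries of scale $\sigma$.

Step 3 makes the estimates exact throughout $I$. After the wait in Step 4, no further feedback about $I$ can arrive. Step 5 lets all agents solve the same linear program.

Algorithm 2 is designed for $D=0$ and attains optimal constants. Each agent runs an $H^\infty$ filter in the indefinite quadratic form of Hassibi, Sayed and Kailath [12]. Let $O_i(t)\subseteq\{1,\dots,t-1\}$ be the set of rounds that agent $i$ has heard about before round $t$.

**Algorithm 2: Minimax filter for agent $i$**

1. **Initialization:** Choose $C>0$ and multipliers $\lambda_s\ge0$ common to all agents.
2. In round $t$, with $z_0=0$, find a minimizer $\hat z\in(\mathbb R^m)^t$ of
$$\Phi_{i,t}(z)=C\sum_{s=1}^t\|z_s-z_{s-1}\|^2+\sum_{s\in O_i(t)}\lambda_s\|y_i(s)-z_s\|^2-\sum_{s<t}(1+\rho^2\lambda_s)\|\hat x_i(s)-z_s\|^2.$$
3. Set $\hat x_i(t)=\hat z_t$, play $x_i(t)=\Pi_{\Omega_i}\hat x_i(t)$, and use $v_i(t)=\Psi(x(t))$.

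## V. Theoretical Results

### A. Regret Analysis

**Lemma 1:** If $\|b\|\le\rho\|a\|$, there is a symmetric matrix $M$ with $\|M\|\le\rho$ and $Ma=b$ that vanishes on $\{a,b\}^\perp$.

**Lemma 2:** Take $\Omega_i=[-1,1]$ and the identity aggregate. Suppose that $z(t)\in\Omega$ satisfies $\|z(t)_{S_t}\|\le\rho\|z(t)\|$ for $t\le T$. Each of $\mathcal C$, $\mathcal M$ and $\mathcal P$ contains two sequences of quadratic games, with equilibria $z(t)$ and $-z(t)$, on which every informed algorithm has average expected error at least $\sum_{t\le T}\|z(t)\|^2$.

**Proof:** Both lemmas are proved in Appendix A.

**Theorem 1:** Suppose that every window of length $H$ has coverage at least $p>\rho^2$, and put $r=\rho/\sqrt p$. Under Assumptions 1–4, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Err}(T)\le\frac{10N^2}{\eta^2(1-r)^2}\,Q(T)+\frac{4mV\sigma^2\eta}{1-r}\,T.$$

**Proof:** See Appendix B.

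**Theorem 2 (threshold):** In each of $\mathcal C$, $\mathcal M$ and $\mathcal P$, a schedule is trackable if and only if
$$\rho^2<p^*.$$
Necessity holds even for informed algorithms. If the schedule is periodic and $\rho^2\ge p^*$, then for every informed algorithm and every $T$, some sequence with a constant equilibrium of norm $1$ gives $\mathbb E\,\mathrm{Err}(T)\ge T$.

**Corollary 1:** If the delays are constant in time, or identical across agents, then $p^*=1$ and every condition number is trackable. With $k'=\min\{V,k\}$, all schedules are trackable if and only if $\rho^2k'<1$. This means
$$\kappa<\sqrt{\frac{k'}{k'-1}}\ \text{ in }\mathcal M,\qquad \kappa<\frac{\sqrt{k'}+1}{\sqrt{k'}-1}\ \text{ in }\mathcal P.$$

**Proof:** See Appendix C for both statements.

We next find the best constant in Definition 4. For $u\in\mathbb R^t$ with $u_0=0$, let
$$J_{i,t}(u)=C\sum_{s=1}^t(u_s-u_{s-1})^2+\sum_{s\in O_i(t)}\lambda_su_s^2-\sum_{s=1}^t(1+\rho^2\lambda_s)u_s^2.$$
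Call $(C,\lambda)$ *feasible* if $\lambda\in\mathbb R_+^T$ and $J_{i,t}$ is positive semidefinite for all $i$ and all $t\le T$. Testing with the last unit vector gives $1+\rho^2\lambda_t\le C$. By compactness, there is a least feasible $C$, which we denote by $C_T$.

**Theorem 3 (every schedule):** Let $D=0$, and fix $T$ and the schedule.

(a) With any feasible pair, Algorithm 2 is well defined and satisfies $\mathrm{Err}(T)\le C\,Q(T)$ on $\mathcal C$.

(b) Let $m\ge T(T+V+V^2)$, let each $\Omega_i$ be the ball of radius $\sqrt T$ about $0$, and take the identity aggregate. For every deterministic algorithm with gradient feedback, even a centralized one that knows the schedule, some sequence in $\mathcal P$ has $Q(T)=1$ and $\mathrm{Err}(T)\ge C_T$.

**Proof:** See Appendix D.

The worst case over schedules reduces to a problem in $k+1$ variables:
$$\Gamma=\min\Big\{\sum_{a=1}^k(w_a-w_{a-1})^2:\ |w_0|\le\rho,\ \sum_{a=1}^kw_a^2=1\Big\}.\tag{4}$$

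**Theorem 4 (worst schedule):** Let $D=0$, $V\ge k$ and $r=\rho\sqrt k<1$. Then
$$\frac{(k+1)^2}{4(1-r)^2}\le\frac1\Gamma\le\frac{k^2}{(1-r)^2}.\tag{5}$$

(a) With $C=1/\Gamma$ and a constant multiplier depending only on $\rho$ and $k$, Algorithm 2 satisfies $\mathrm{Err}(T)\le Q(T)/\Gamma$ for all schedules and all $T$.

(b) The round-robin schedule has $C_T\ge(\Gamma+\frac k{T-k})^{-1}$ for $T>k$. Thus $1/\Gamma$ cannot be improved in the setting of Theorem 3(b).

(c) On that schedule, in each of the three classes and with scalar actions, no informed algorithm achieves a constant below $k^2/(4\pi^2(1-r)^2)$ in Definition 4.

**Proof:** See Appendix E.

Now let the delays $\tau_i(t)$ be independent and uniform on $\{0,\dots,\tilde\tau\}$. An agent then hears about a given round with probability
$$\bar p=1-(1-1/k)^k.$$
Take $D=0$, $\Omega_i=[-1,1]$ and the identity aggregate. Let $W(V)$ be the minimax value of $\mathbb E\,\mathrm{Err}(\infty)$ when the games may depend on the schedule but have a constant equilibrium of norm at most $1$. The algorithm is not told the schedule.

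**Theorem 5 (random delays):** Fix $\rho$, $\tilde\tau$ and any of the three classes. As $V\to\infty$,
$$W(V)=\begin{cases}\Theta(1),&\rho^2<1/k,\\ \Theta(\log V),&1/k\le\rho^2<\bar p,\\ \exp\big(V\,\mathrm{KL}(\rho^2\|\bar p)+O(\log V)\big),&\rho^2\ge\bar p.\end{cases}$$
In $\mathcal M$, the transitions occur at $\kappa^2=1+1/\tilde\tau$ and $\kappa^2=(1+1/\tilde\tau)^{\tilde\tau+1}$.

**Proof:** See Appendix F.

**Remark 2:** The growth in $V$ requires dependence between costs and delays, as may occur when congestion drives both. If they are independent, the agents can use one round $s$ in every $k$ and let its audience move to $y_i(s)$. The expected squared distance to a constant equilibrium then contracts by the factor $1-\bar p(1-\rho^2)$, as in randomized coordinate descent [9].

### B. Privacy Analysis

**Theorem 6:** With $\sigma=\sqrt mR/\epsilon$, Algorithm 1 is $\epsilon$-differentially private over the whole horizon. Under the hypothesis of Theorem 1, if $\bar Q\in(0,T]$ bounds $Q(T)$, then $\eta=(\bar Q/T)^{1/3}$ gives $\mathbb E\,\mathrm{Err}(T)=O(\bar Q^{1/3}T^{2/3})$.

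**Proof:** See Appendix G.

**Remark 3:** For a periodic schedule, a known sublinear bound on $Q(T)$ therefore permits sublinear error exactly when $\rho^2<p^*$. Privacy, graph imbalance and bounded communication delays do not move this threshold.

## VI. A Worked Example

The obstruction already occurs for the scalar average $\Psi(x)=\frac1V\sum_jx_j$, with $\Omega_i=[-1,1]$. For an unknown $\theta\in\{-1,1\}$, let
$$F_{i,t}(x_i,v)=\begin{cases}\frac V{2(V-1)}(x_i-v)^2,&i\in S_t,\\ \frac12(x_i-\theta)^2,&i\notin S_t.\end{cases}$$
Agents in the audience want to match the average, and the others want to match $\theta$.

Entry $i$ of $x-G_t(x)$ is $\Psi(x)$ on $S_t$ and $\theta$ elsewhere. This map has Lipschitz constant $\sqrt{|S_t|/V}$. Take the round-robin schedule with $k$ dividing $V$. Assumption 3 holds with $\gamma=1$ and $\rho^2=1/k$, and the equilibrium is $(\theta,\dots,\theta)$ in every round.

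No received gradient depends on $\theta$. For one of its two values, therefore, $\mathbb E\,\mathrm{Err}(T)\ge VT$, and the regret is linear by Remark 1. The costs are convex and smooth, the games are strongly monotone, and the graph may be complete. The sublinear bound in [1, Theorem 1] thus needs a further hypothesis, even for a constant equilibrium.

Table II evaluates the thresholds of Corollary 1 and Theorem 5.

**Table II. Critical condition numbers for large $V$**

| $\tilde\tau$ | Worst schedule, $\mathcal M$ | Worst schedule, $\mathcal P$ | Exponential regime, $\mathcal M$ | Exponential regime, $\mathcal P$ |
|---|---|---|---|---|
| 1 | 1.41 | 5.83 | 2.00 | 13.93 |
| 2 | 1.22 | 3.73 | 1.84 | 11.41 |
| 10 | 1.05 | 1.86 | 1.69 | 9.30 |
| $\to\infty$ | 1 | 1 | $\sqrt e$ | 8.76 |

## VII. Conclusion

Under time-varying and non-identical feedback delays, the path length of the equilibrium controls the tracking error exactly when $\rho^2<p^*$. Faster communication cannot repair a schedule that fails this test. Delivering one common round to all agents at bounded intervals always does, since it makes $p^*=1$.

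Our hard instances change their coupling from round to round, so they do not exclude bounds in terms of the variation of the costs. The exact constants concern deterministic algorithms on $\mathcal C$ and $\mathcal P$ in high dimension. For $\mathcal M$, scalar actions or randomized algorithms, we have determined the worst-case constant within a factor of $4\pi^2$.

## Appendix A: Proof of Lemmas 1 and 2

For Lemma 1, take $M=0$ if $b=0$. Otherwise, some symmetric orthogonal map of $\mathrm{span}\{a,b\}$, namely a reflection or the identity, sends $a/\|a\|$ to $b/\|b\|$. Multiply it by $\|b\|/\|a\|$ and extend it by zero.

For Lemma 2, fix $t$ and write $z=z(t)$ and $S=S_t$. We first find a matrix $A$ in the class with $(Az)_S=0$. If $z=0$, take $A=L\,\mathrm{Id}$. Suppose now that $z\neq0$.

In $\mathcal P$, apply Lemma 1 with $a=z$ and $b=z_S$, and put $A=(\mathrm{Id}-M)/\gamma$. This matrix is symmetric, its spectrum lies in $[(1-\rho)/\gamma,(1+\rho)/\gamma]=[\mu,L]$, and $\gamma Az=z-z_S$. This also covers $\mathcal C$.

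In $\mathcal M$, the angle $\vartheta$ between $z$ and $z-z_S$ has $\sin\vartheta=\|z_S\|/\|z\|\le\rho$, so $\cos\vartheta\ge\mu/L$. Let $U$ rotate $z$ onto the direction of $z-z_S$ in their plane and fix the orthogonal complement. Then $A=LU$ has norm $L$, satisfies $\langle x,Ax\rangle\ge L\cos\vartheta\,\|x\|^2\ge\mu\|x\|^2$, and has $(Az)_S=0$.

In both cases $A_{ii}>0$. Define
$$F^\pm_{i,t}(x_i,v)=\frac1{2A_{ii}}\Big(A_{ii}x_i+\sum_{j\ne i}A_{ij}v_j\mp(Az)_i\Big)^2.$$
The pseudogradient is $A(x\mp z)$, so the equilibrium is $\pm z$. For $i\in S$, the two cost functions coincide. The actions therefore have the same law under both sequences. The claim follows from $\frac12\|x-z\|^2+\frac12\|x+z\|^2\ge\|z\|^2$. ∎

## Appendix B: Proof of Theorem 1

We may assume that game $T$ is repeated after round $T$. Let epoch $h$ start at round $t_h$, and put
$$\delta(t)=x^*(t+1)-x^*(t),\qquad \ell_h=\sum_{t=t_h}^{t_{h+1}-1}\|\delta(t)\|,\qquad d_h=\|x^h-x^*(t_h)\|.$$
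Write $\hat x_i=\sum_{s\in I}\omega_{is}y_i(s)$. The weights satisfy $\sum_s\omega_{is}=1$ and $0\le\omega_{is}\le\nu_s/p$. Then $\hat x-x^*(t_{h+1})=a-b$, where
$$a_i=\sum_s\omega_{is}\big(y_i(s)-x_i^*(s)\big),\qquad b_i=\sum_{t=t_h}^{t_{h+1}-1}\Big(\sum_{s\le t}\omega_{is}\Big)\delta_i(t).$$
The inner sums in $b$ lie in $[0,1]$, so $\|b\|\le\ell_h$. By Jensen's inequality and (2),
$$\|a\|^2\le\frac1p\sum_s\nu_s\|y(s)-x^*(s)\|^2\le r^2(d_h+\ell_h)^2.$$
Hence
$$\|\hat x-x^*(t_{h+1})\|\le rd_h+2\ell_h.\tag{6}$$

Put $\alpha=\eta(1-r)$. The point $(1-\eta)x^h+\eta\hat x$ is within $(1-\alpha)d_h+2\ell_h$ of $x^*(t_{h+1})$. The noise is centered, with variance $2\sigma^2$ per entry, and projection is nonexpansive. Convexity of the square gives
$$\mathbb E d_{h+1}^2\le(1-\alpha)\mathbb E d_h^2+4\ell_h^2/\alpha+2mV\sigma^2\eta^2.$$
With $K=\lceil T/N\rceil$, summing over $h<K$ yields
$$\alpha\sum_{h\le K}\mathbb E d_h^2\le d_1^2+\frac4\alpha\sum_h\ell_h^2+\frac{2mV\sigma^2\eta^2T}N.$$
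Cauchy–Schwarz gives $\sum_h\ell_h^2\le N(Q(T)-d_1^2)$. Substituting both bounds into $\mathrm{Err}(T)\le2N\sum_{h\le K}(d_h^2+\ell_h^2)$ proves the theorem. ∎

## Appendix C: Proof of Theorem 2 and Corollary 1

If $\rho^2<p^*$, some $H$ and $p$ satisfy the hypothesis of Theorem 1. Take $\eta=1$ and $\sigma=0$.

Suppose that $\rho^2\ge p^*$. For every $H$, some window $I$ of length $H$ has $p(I)\le\rho^2$. Let $w$ attain the minimum in (3), and put $z_i=\sqrt{w_i}$. Then $\|z\|=1$ and $\|z_{S_s}\|\le\rho$ for $s\in I$. Apply Lemma 2 with $T=\max I$ to the path that is $0$ before $I$ and $z$ on $I$. One of the two sequences has $Q(T)=1$ and $\mathbb E\,\mathrm{Err}(T)\ge H$. Since $H$ is arbitrary, no constant $C$ exists.

If the schedule is periodic, take $H$ equal to its period. Every audience then occurs in $I$, so Lemma 2 applies to the constant path $z$ for every $T$.

For the corollary, note that $i\in S_{t-\tau_i(t)}$ for $t\ge k$. The audiences of any $k$ consecutive rounds therefore cover $\mathcal V$. With constant delays, every audience is $\mathcal V$. With identical delays, every audience is empty or $\mathcal V$. In both cases $p^*=1$.

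In general, at most $k'$ audiences of each such window suffice to cover $\mathcal V$. Uniform weights on them give $p^*\ge1/k'$. The round-robin schedule of period $k'$ has exactly $k'$ disjoint nonempty audiences, so it attains equality. ∎

## Appendix D: Proof of Theorem 3

*(a)* We show by induction that $\Phi_{i,t}\ge0$ everywhere. This is clear for $t=1$. A nonnegative quadratic function attains its minimum, so $\hat z$ exists. Expanding about $\hat z$ gives
$$\Phi_{i,t}(z)-(1+\rho^2\lambda_t)\|\hat x_i(t)-z_t\|^2=\Phi_{i,t}(\hat z)+J_{i,t}(z-\hat z)\ge0,\tag{7}$$
where $J_{i,t}$ is summed over the $m$ coordinates. The function $\Phi_{i,t+1}$ is the left side of (7) plus nonnegative terms, which completes the induction.

Evaluate (7) at $t=T$ and $z_s=x_i^*(s)$, and sum over $i$. Projection does not increase the distance to $x_i^*(s)$, so
$$\sum_{s\le T}(1+\rho^2\lambda_s)\|x(s)-x^*(s)\|^2\le C\,Q(T)+\sum_{s\le T}\lambda_s\|y(s)-x^*(s)\|^2.$$
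Applying (2) cancels the terms with multipliers and proves (a).

*(b)* We build an instance from Gram matrices, as in performance estimation [13]. We hide it in directions that the algorithm has not queried, a classical device used in [14] for a single learner without delays or drift.

The program defining $C_T$ is strictly feasible: take $\lambda_s=1$ and $C$ large. Its dual therefore attains the value $C_T$. Pairing each $J_{i,t}$ with a positive semidefinite $t\times t$ matrix $Z_{i,t}$, we obtain
$$\sum_{i,t}\operatorname{tr}(\mathcal L_tZ_{i,t})=1,\qquad \sum_s\sum_i\sum_{t\ge s}[Z_{i,t}]_{ss}=C_T,\tag{8}$$
$$\sum_i\sum_{t:\,s\in O_i(t)}[Z_{i,t}]_{ss}\le\rho^2\sum_i\sum_{t\ge s}[Z_{i,t}]_{ss}\quad\text{for each }s.\tag{9}$$
Here $\mathcal L_t$ is the matrix of the form $\sum_{s\le t}(u_s-u_{s-1})^2$, and all time indices are at most $T$.

Simulate the algorithm. Once it has chosen the actions and estimates of round $t$, choose a $t$-dimensional subspace $U_t\subset\mathbb R^m$. Take it orthogonal to $U_1,\dots,U_{t-1}$ and to every block of every action and estimate so far. The bound on $m$ permits this.

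For each $i$, choose $\zeta_{i,t}(1),\dots,\zeta_{i,t}(t)\in U_t$ with Gram matrix $Z_{i,t}$. Put $\zeta_{i,t}(s)=\zeta_{i,t}(t)$ for $s>t$. When agent $i$ is due feedback about round $s$ at the end of round $t$, return
$$\frac1\gamma\Big(x_i(s)-\sum_{t':\,s\notin O_i(t')}\zeta_{i,t'}(s)\Big).\tag{10}$$
Only indices $t'\le t$ occur, so this vector is already defined.

After round $T$, define
$$z_i(s)=\sum_t\zeta_{i,t}(s),\qquad a_i(s)=\sum_{t\ge s}\zeta_{i,t}(s),\qquad b_i(s)=\sum_{t:\,s\in O_i(t)}\zeta_{i,t}(s).$$
By orthogonality and (8), the path $z$ has squared path length $1$, and $\sum_s\|a(s)\|^2=C_T$. In particular, $\|z(s)\|\le\sqrt T$, so $z(s)\in\Omega$. By (9), $\|b(s)\|\le\rho\|a(s)\|$.

Let $M_s$ be the matrix of Lemma 1 for $a(s)$ and $b(s)$, and set
$$\phi_s(x)=\frac1{2\gamma}\big\langle x-z(s),(\mathrm{Id}-M_s)(x-z(s))\big\rangle,\qquad F_{i,s}(x_i,v)=\phi_s(x_i,v_{-i}).$$
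This game lies in $\mathcal P$ and has equilibrium $z(s)$.

The blocks of $a(s)$ and $b(s)$ lie in $U_s\oplus\dots\oplus U_T$. Both vectors are thus orthogonal to $z(s)-a(s)$ and to every profile $x$ queried in round $s$. Hence $M_sx=0$ and $M_sz(s)=b(s)$, which gives $\gamma\nabla\phi_s(x)=x-z(s)+b(s)$. Block $i$ of this gradient is (10), so these games reproduce the simulated run.

The same orthogonality gives $\|x(s)-z(s)\|\ge\|a(s)\|$. Squaring and summing yields $\mathrm{Err}(T)\ge C_T$. ∎

## Appendix E: Proof of Theorem 4

A minimizer in (4) satisfies $|w_a|\le\rho+\sqrt{k\Gamma}$, so $1\le r+k\sqrt\Gamma$. Conversely, let $w_a=\rho+a\delta$ with $\delta=2(1-r)/((k+1)\sqrt k)$. The mean of $w_1,\dots,w_k$ is $k^{-1/2}$, so their squares sum to at least $1$. Scaling down gives $\Gamma\le k\delta^2$. These two estimates prove (5).

*(a)* The S-lemma [15] states the following for quadratic forms $q_1,q_2$, with $q_1$ positive somewhere. If $q_1\ge0$ implies $q_2\ge0$, then $q_2-\lambda q_1\ge0$ everywhere for some $\lambda\ge0$. By (4), it applies to
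$$q_1=\rho^2\sum_{a=1}^kw_a^2-w_0^2,\qquad q_2=\frac1\Gamma\sum_{a=1}^k(w_a-w_{a-1})^2-\sum_{a=1}^kw_a^2.$$
It gives, for $j=k$,
$$\frac1\Gamma\sum_{a=1}^j(w_a-w_{a-1})^2+\lambda w_0^2\ge(1+\rho^2\lambda)\sum_{a=1}^jw_a^2.\tag{11}$$
The cases $j<k$ follow by repeating the last entry of $w$.

Any $k$ consecutive rounds before $t$ contain an element of $O_i(t)$. Consecutive elements of $\{0\}\cup O_i(t)\cup\{t\}$ therefore differ by at most $k$. Summing (11) over the segments between them gives $J_{i,t}\ge0$ for $C=1/\Gamma$ and $\lambda_s=\lambda$. Now apply Theorem 3(a).

*(b)* Choose a minimizer in (4) with $0\le w_0\le\dots\le w_k$. One exists, because we may replace $w_a$ by $|w_0|+\sum_{j=1}^a|w_j-w_{j-1}|$ and scale down.

Let $(C,\lambda)$ be feasible. For $i\equiv t\pmod k$, put $P_t=\inf\{J_{i,t}(u):u_t=1\}$. Then $0\le P_t\le C-1-\rho^2\lambda_t$. Since $O_i(t+k)=O_i(t)\cup\{t\}$, testing $J_{i,t+k}$ on vectors with $u_{t+a}=w_a$ for $0\le a\le k$ gives
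$$w_0^2P_{t+k}\le w_k^2P_{t+k}\le w_0^2P_t+C\Gamma-1+\rho^2\sum_{a=1}^kw_a^2(\lambda_t-\lambda_{t+a}).$$
Sum over $t\le T-k$ and drop the nonpositive boundary terms. This leaves
$$(T-k)(1-C\Gamma)\le\sum_{t\le k}(P_t+\rho^2\lambda_t)\le kC,$$
which is the claim.

*(c)* For $i\le k$, let
$$z_i(t)=\tfrac12\big[1-(1-r)\cos\big(2\pi(t-i)/k\big)\big],$$
and let the other entries be zero. The first $k$ entries have mean $\frac12$, so $\|z(t)\|^2\ge k/4$. Also $\|z(t)_{S_t}\|=r/2\le\rho\|z(t)\|$. Each entry moves by at most $\pi(1-r)/k$ per round. Lemma 2 gives a sequence with $\mathbb E\,\mathrm{Err}(T)\ge kT/4$ and $Q(T)\le k+\pi^2(1-r)^2T/k$. Let $T\to\infty$. ∎

## Appendix F: Proof of Theorem 5

The event $i\in S_s$ depends only on $\tau_i(s),\dots,\tau_i(s+\tilde\tau)$. These events are thus independent across agents and across rounds spaced $k$ apart.

*Upper bounds.* For $\rho^2<1/k$, use Theorem 4(a). Otherwise run Algorithm 1 with $\eta=1$ and $\sigma=0$, and call an epoch *good* if $p(I)\ge p$. These events are independent across epochs. By (6), a good epoch multiplies the squared error by at most $r^2=\rho^2/p$. Other epochs leave it unchanged. If an epoch is good with probability at least $\frac12$, then
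$$\mathbb E\,\mathrm{Err}(\infty)\le N\sum_{h\ge0}\Big(\frac{1+r^2}2\Big)^h=\frac{2N}{1-r^2}.\tag{12}$$

For $\rho^2<\bar p$, take $p=(\rho^2+\bar p)/2$, $n=\lceil\ln(2V)/(2(\bar p-p)^2)\rceil$ and $H=kn$. Put uniform weights on $n$ rounds spaced $k$ apart. By (1), a given agent receives weight below $p$ with probability at most $1/(2V)$. A union bound and (12) give $O(\log V)$.

For $\rho^2\ge\bar p$, let $j=\lceil\rho^2V\rceil+1$, which is at most $V$ for large $V$. By (1),
$$\beta:=\mathbb P[|S_s|=j]\ge\exp\big(-V\,\mathrm{KL}(\rho^2\|\bar p)-O(\log V)\big).$$
Take $n=\lceil2V^2\ln(4V)\rceil$, $H=k\lceil4n/\beta\rceil$ and $p=\rho^2+1/(2V)$.

Along rounds spaced $k$ apart from the start of the window, consider the first $n$ audiences of size $j$. Finding them takes $n/\beta$ trials on average. By Markov's inequality, they all fall inside the window with probability at least $\frac34$.

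These audiences are independent uniform $j$-subsets, and $j/V\ge p+1/(2V)$. By (1), a given agent belongs to fewer than $pn$ of them with probability at most $1/(4V)$. The epoch is therefore good with probability at least $\frac12$. Since $1-r^2\ge1/(2V)$, (12) gives the stated bound.

*Lower bounds.* The first action precedes all feedback, so $W(V)\ge1$. Below, we apply Lemma 2 to a constant unit vector $z$, conditionally on the schedule, and average over the two signs. After round $T$, and outside the stated events, we use the pseudogradient $L(x\mp z)$, with any unit vector $z$ if none has been specified.

Suppose that $\rho^2\ge1/k$, and let $T=\lfloor\frac12\log_kV\rfloor$. Form $k$ disjoint groups of $\lfloor V/k\rfloor$ agents. An agent in group $a$ has $\tau_i(t)=(t-a)\bmod k$ for all $t\le T+\tilde\tau$ with probability $k^{-T-\tilde\tau}$. With probability tending to $1$, every group contains such an agent. Choose one from each group, and let $z$ equal $k^{-1/2}$ on them and zero elsewhere. Then $\|z_{S_s}\|^2=1/k$ for $s\le T$, so $W(V)\ge(1-o(1))T$.

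Suppose that $\rho^2\ge\bar p$. Let $z=V^{-1/2}(1,\dots,1)$ and $T=\lfloor\frac12e^{V\mathrm{KL}(\rho^2\|\bar p)}\rfloor$. By (1) and a union bound, with probability at least $\frac12$ we have $|S_s|\le\rho^2V$ for all $s\le T$. Hence $W(V)\ge\max\{1,T/2\}\ge\frac16e^{V\mathrm{KL}(\rho^2\|\bar p)}$. ∎

## Appendix G: Proof of Theorem 6

For fixed graphs and delays, all messages and actions are functions of the noisy vectors $\hat x_j+\xi_j$. Change one function $F_{i,s}$, and condition on the noisy vectors of earlier epochs. A conditional law changes only for agent $i$, and only in the epoch whose window contains $s$.

Both values of $\hat x_i$ in that epoch lie in $\Omega_i$, so their $\ell_1$ distance is at most $\sqrt mR$. The ratio of the joint densities is therefore at most $e^{\sqrt mR/\sigma}=e^\epsilon$, as in the Laplace mechanism [16]. The error bound follows by substitution in Theorem 1. ∎

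## References

[1] O. Odeyomi, T. Ogunfunmi, and A. Laba, "Differentially private online distributed aggregative games with time-varying and non-identical communication and feedback delays," arXiv:2512.12344, 2025.

[2] J. Koshal, A. Nedić, and U. V. Shanbhag, "Distributed algorithms for aggregative games on graphs," *Operations Research*, 2016.

[3] B. Duvocelle, P. Mertikopoulos, M. Staudigl, and D. Vermeulen, "Multi-agent online learning in time-varying games," arXiv:1809.03066.

[4] Y.-H. Yan, P. Zhao, and Z.-H. Zhou, "Fast rates in time-varying strongly monotone games," in *Proc. ICML*, 2023.

[5] H. Hadiji, S. Sachs, and C. Guzmán, "Tracking solutions of time-varying variational inequalities," arXiv:2406.14059.

[6] P. Liu, K. Lu, F. Xiao, B. Wei, and Y. Zheng, "Online distributed learning for aggregative games with feedback delays," *IEEE Trans. Automatic Control*, 2023.

[7] G. Behrendt, Z. I. Bell, and M. Hale, "Distributed asynchronous time-varying quadratic programming with asynchronous objective sampling," arXiv:2411.11732.

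[8] A. Bernstein and E. Dall'Anese, "Asynchronous and distributed tracking of time-varying fixed points," arXiv:1804.09768.

[9] Y. Lin, I. Shames, and D. Nešić, "Online convex optimization using coordinate descent algorithms," arXiv:2201.10017.

[10] Z. Zhou, P. Mertikopoulos, S. Athey, N. Bambos, P. Glynn, and Y. Ye, "Learning in games with lossy feedback," in *Proc. NeurIPS*, 2018.

[11] E. Esposito, A. Jacobsen, H. Qiu, A. Ryabchenko, and M. Zhang, "Optimal learning in games with arbitrary delays: Best-of-both-worlds for self-play and adversarial opponents," arXiv:2611.07773.

[12] B. Hassibi, A. H. Sayed, and T. Kailath, *Indefinite-Quadratic Estimation and Control*. SIAM, 1999.

[13] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: A novel approach," *Mathematical Programming*, 2014.

[14] C. Guille-Escuret, B. Goujaud, A. Ibrahim, and I. Mitliagkas, "Gradient descent is optimal under lower restricted secant inequality and upper error bound," arXiv:2203.00342.

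[15] I. Pólik and T. Terlaky, "A survey of the S-lemma," *SIAM Review*, 2007.

[16] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006.
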